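# Exact Learning of Lightweight Ontologies with Inverse Roles

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study how inverse roles affect exact learning of TBoxes from entailment and equivalence queries over a known signature. Our main subject is $\mathcal{ELI}_{\rm lhs}$, whose inclusions have an $\mathcal{ELI}$ concept on the left and a concept name on the right. A *turn* is a step along a role followed at once by a step along its inverse. We prove four results. (1) $\mathcal{ELI}_{\rm lhs}$ TBoxes are learnable in polynomial time if each left-hand side, read from some node of its tree, has no turn. (2) If turns are not nested, polynomially many $\mathcal{ELI}_{\rm lhs}$ queries of polynomial size suffice, with unbounded computation between them. (3) With turns nested to depth two, they do not suffice. (4) DL-Lite$^\exists_{\mathcal R}$ and its Horn extension are learnable in polynomial time, although subsumption in them is NP-complete.

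&nbsp;

Konev, Lutz, Ozaki and Wolter (2014; 2018) asked which ontologies can be reconstructed efficiently by questioning a domain expert, in the model of Angluin (1988). They showed that $\mathcal{EL}$ TBoxes cannot, while TBoxes in $\mathcal{EL}_{\rm lhs}$, a fragment of OWL 2 RL, can. They left open two problems that involve inverse roles.

The first is whether the result for $\mathcal{EL}_{\rm lhs}$ extends to $\mathcal{ELI}_{\rm lhs}$. This matters even for ontologies that never mention an inverse role. In $\mathcal{EL}_{\rm lhs}$, information only flows from an object to its predecessors. Range axioms and universal restrictions send it the other way, and $C\sqsubseteq\forall r.A$ is just $\exists r^-.C\sqsubseteq A$.

We show that the answer depends on turns, as in $\exists r.\exists r^-.C$. Call an inclusion *straight* if the tree of its left-hand side has a node from which no path contains a turn. Our first result is that straight TBoxes, with arbitrary recursion, are polynomial time learnable using straight queries. Straight TBoxes include $\mathcal{EL}_{\rm lhs}$ and express all axioms
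$$C\sqsubseteq\forall\rho_1.\cdots\forall\rho_k.A$$
in which neither the $\mathcal{ELI}$ concept $C$ nor the role sequence $\rho_1\cdots\rho_k$ contains a turn.

We then locate the boundary. With $\mathcal{ELI}_{\rm lhs}$ queries and hypotheses, TBoxes with turns nested to depth at most $k$ are polynomial query learnable if and only if $k\le1$. In particular, full $\mathcal{ELI}_{\rm lhs}$ is not.

The difficulty is that a counterexample no longer shows where an axiom fires. The product of two counterexamples may also contain a copy of one of them, so that minimizing it teaches nothing. Our upper bounds identify polynomially many ways of anchoring a product that control such copies. Our lower bound uses a second turn to make them unavoidable.

The second problem concerns DL-Lite$^\exists_{\mathcal R}$, a core of OWL 2 QL. The 2014 paper states that it is polynomial time learnable. The 2018 version observes that the algorithm relies on NP-complete subsumption tests. It proves polynomial query learnability, also for DL-Lite$^\exists_{\mathcal R,\rm horn}$, and leaves polynomial time open. We give an algorithm for both logics that needs no such test.

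The three upper bounds come first, followed by the lower bound.

**Related Work.** The closest work is that of Konev et al. We reuse their minimal countermodels, their rewriting rules for DL-Lite, and their idea of an exponentially large TBox of shared consequences. Combining counterexamples by intersection or product goes back to Angluin, Frazier and Pitt (1992), and is used for schema mappings by ten Cate, Dalmau and Kolaitis (2012). The algorithms for recursive first-order Horn theories of Khardon (1999) and Arias and Khardon (2002) are exponential in the number of variables per clause, which we do not bound.

Concepts without turns are the symmetry-free concepts of Jung, Lutz and Wolter (2020). Funk, Jung and Lutz (2021; 2022) study learning a single query with inverse roles under a known ontology, whereas here the ontology is the unknown. Theorem 11 uses the majority technique of Hegedűs (1995) and Hellerstein et al. (1996). The random conjunctions in our lower bound are in the spirit of Angluin (1990).

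## Preliminaries

A *role* $\rho$ is a role name $r$ or its inverse $r^-$, with $(r^-)^-=r$. $\mathcal{ELI}$ concepts are built from $\top$ and concept names using $\sqcap$ and $\exists\rho$. An $\mathcal{ELI}_{\rm lhs}$ TBox is a finite set of concept inclusions (CIs) $B\sqsubseteq A$, where $B$ is an $\mathcal{ELI}$ concept and $A$ is a concept name. It has no role inclusions. The size $|\mathcal T|$ is the length of $\mathcal T$, counting names as single symbols.

The learner knows the signature $\Sigma$ of the target $\mathcal T$ and uses only $\Sigma$. An *entailment query* asks whether $\mathcal T$ entails an inclusion. An *equivalence query* proposes a TBox $\mathcal H$. Unless $\mathcal H\equiv\mathcal T$, it is answered by an inclusion that exactly one of the two entails. *Polynomial time learnability* requires the time used up to any point to be polynomial in $|\mathcal T|$ and the size of the largest counterexample seen so far. *Polynomial query learnability* places this bound only on the total size of the queries.

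**Trees and turns.** A *tree* is a finite interpretation whose role assertions form an undirected tree, with one assertion per edge. The *labels* of a node are the concept names it satisfies. *Subtrees* are connected and induced. A tree $D$ with a distinguished node $x$ corresponds to a concept $C_{D,x}$, and conversely. In a CI $B\sqsubseteq A$, the distinguished node of $B$ is always called $z$. Homomorphisms between trees, with some images prescribed, can be found in polynomial time.

The *word* of a walk is the sequence of roles it traverses. A *turn* is an occurrence of a factor $\rho\rho^-$, so $rr^-r$ has two turns. The *reduction* of a word is obtained by cancelling turns exhaustively. A *path* is a walk without repeated nodes. In a tree, a walk without turns is a path, and walks with the same endpoints have the same reduction.

The *turn depth* of $B\sqsubseteq A$ is the largest number of turns on a path in $B$ that starts at $z$. The turn depth of a TBox is the maximum over its CIs. A tree is *straight from* $c$ if no path starting at $c$ has a turn. A TBox is *straight* if each left-hand side is straight from some node. Straight TBoxes have turn depth at most one, since a path can turn only at its node nearest to $c$.

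If $D$ is straight from $c$, we root it at $c$. The *address* $\omega(x)$ is then the word of the path from $c$ to $x$.

**Lemma 1** *In a straight tree, let $y$ be a $\rho$-neighbour of $x$. Then $y$ is the parent of $x$ iff $\omega(x)$ ends in $\rho^-$. Hence $\omega(y)$ is the reduction of $\omega(x)\rho$.*

*Proof.* If $y$ is the parent, then $\omega(x)=\omega(y)\rho^-$. Otherwise $\omega(y)=\omega(x)\rho$, and this word has no turn. ∎

**Countermodels.** For an $\mathcal{ELI}_{\rm lhs}$ TBox $\mathcal T$, let $\mathcal T(D)$ be the least model obtained from $D$ by adding labels. Node $x$ has label $A$ in $\mathcal T(D)$ iff $\mathcal T\models C_{D,x}\sqsubseteq A$, so the learner can compute $\mathcal T(D)$. Every homomorphism $D\to D'$ is also a homomorphism $\mathcal T(D)\to\mathcal T(D')$. Subtrees of models are models.

A *violation* of $B\sqsubseteq A\in\mathcal T$ in $D$ is a homomorphism $g:B\to D$ with $g(z)\notin A^D$. A *minimal countermodel* is a tree that is not a model of $\mathcal T$, although all its proper subtrees are. Its violations are surjective, so it has at most $|\mathcal T|$ nodes. From any tree $D\not\models\mathcal T$ we obtain a minimal countermodel $\min(D)$ by deleting leaves for as long as a countermodel remains. If $\mathcal T\models\mathcal H$ and $C\sqsubseteq A$ is a counterexample, then $\min(\mathcal H(C))$ is a minimal countermodel that satisfies $\mathcal H$.

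We use three further facts throughout.

* A *span* of $I$ and $J$ is a tree $P$ with homomorphisms $\pi:P\to I$ and $\pi':P\to J$ such that each node has exactly the labels common to its two images. Every violation in $P$ projects to a violation in $I$ or in $J$. Thus $P$ satisfies every $\mathcal{ELI}_{\rm lhs}$ TBox that both satisfy.
* The *rank* of a tree is the pair (number of nodes, minus the total number of labels), ordered lexicographically. If a homomorphism $K\to I$ is surjective and not an isomorphism, then $K$ has greater rank than $I$. Trees with at most $|\mathcal T|$ nodes have at most $R=|\mathcal T|(|\mathcal T||\Sigma|+1)$ ranks.
* Let $\mathcal H_I=\{C_{I,x}\sqsubseteq A\mid x\in A^{\mathcal T(I)}\}$. Then $\mathcal T\models\mathcal H_I$. If $J\models\mathcal H_I$, every homomorphism $I\to J$ is a homomorphism $\mathcal T(I)\to J$.

The central notion is the following. A node of $J$ is *active* if no homomorphism $\mathcal T(J)\to J$ fixes it. For every violation $g$, the node $g(z)$ is active.

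**Lemma 2** *Let $v$ be an active node of a tree $J$ and $v'$ an inactive neighbour. There is an idempotent homomorphism $f:\mathcal T(J)\to J$ that fixes $v'$ and whose image lies on the $v'$-side of the edge $v'v$.*

*Proof.* Take a homomorphism $\mathcal T(J)\to J$ that fixes $v'$. Its powers are also such homomorphisms, and one of them is idempotent. The image of that power is connected and consists of fixed points, so it contains $v'$ and avoids $v$. ∎

## Learning Straight $\mathcal{ELI}_{\rm lhs}$ TBoxes in Polynomial Time

Let $\mathcal T$ be straight. The following example shows what goes wrong with products.

**Example 3** Let $\mathcal T$ express $\exists r.X\sqsubseteq\forall r.A$. Let $I$ be a root with one $r$-child, labelled $X$. Let $J$ be a root with two $r$-children, one labelled $X,A$ and one unlabelled. Both are minimal countermodels for the same CI, and $J\models\mathcal H_I$. Yet the only minimal countermodel in their product is a copy of $I$. The two trees differ in that the root of $I$ is active and the root of $J$ is not.

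A *marked tree* $D$ is a tree that is straight from a designated root and has a designated node, the *mark*. Its *lower part* $D^\downarrow$ consists of the mark and its descendants. The remaining nodes form $D^\uparrow$.

We write $D\Rightarrow D'$ if some homomorphism preserves root and mark, and $D\Leftrightarrow D'$ if this holds in both directions. By Lemma 1, the mark of $D$ is active iff $\mathcal T(D)\not\Rightarrow D$.

We call $D$ *guarded* if its mark is the root, or if some homomorphism $f:\mathcal T(D)\to D^\uparrow$, the *guard*, is the identity on $D^\uparrow$. In a guarded tree, every violation sends $z$ into $D^\downarrow$.

A *pattern* is a triple $(B\sqsubseteq A,\alpha,\mu)$, where the CI is in $\mathcal T$, $\alpha$ is the reduction of the word of a path in $B$ that ends at $z$, and $\mu$ is a prefix of $\alpha$. There are at most $|\mathcal T|^2$ patterns. If the mark of $D$ has address $\mu$, a *match* of this pattern is a homomorphism $g:B\to D$ such that $g(z)$ lies in $D^\downarrow$ and has address $\alpha$. The tree *violates* the pattern if some match is a violation.

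By Lemma 1, the pattern determines the address of every $g(y)$. The image of a match therefore contains the root and the mark. The pattern also determines the largest subtree $B_0\ni z$ that is mapped into $D^\downarrow$. If $D$ is guarded, we can *normalize* a match by replacing $g$ with $fg$ outside $B_0$. After that, only $B_0$ is mapped into $D^\downarrow$.

A *witness* is a guarded tree $J\not\models\mathcal T$ in which every violation is a match of a pattern and has all of $J^\downarrow$ in its image.

**Lemma 4** *In polynomial time, a minimal countermodel $J$ can be given a root and an active mark that make it a witness.*

*Proof.* Let $g:B\to J$ be a violation, with $B$ straight from $c$. Since $g$ is surjective, $J$ is straight from $g(c)$. Take this node as the root, and mark the first active node $v$ on the path to $g(z)$.

If $v$ is not the root, apply Lemma 2 to $v$ and its parent. Keep $g$ on the largest subtree containing $z$ that it maps into $J^\downarrow$, and use $fg$ elsewhere. The result is a violation and hence surjective. So the image of $f$ is all of $J^\uparrow$, and $f$ is a guard.

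Every violation is surjective and sends $z$ into $J^\downarrow$, so it matches a pattern. The learner tries all roots and marks, testing straightness, guardedness and activity. ∎

Suppose the marks of $D$ and $D'$ have the same address. The *product* $D\times D'$ is the span formed by the pairs of nodes with equal addresses, with the evident root and mark. We obtain $D\otimes D'$ from it by removing all pairs $(x,y)$ with $x\in D^\downarrow$ and $y\notin D'^\downarrow$. In $D\otimes D'$, the mark is the only node over the mark of $D$. A condition that mentions an undefined product counts as false.

**Lemma 5** *Let $J$ be a witness and $W$ a marked model of $\mathcal T$. Then $J\otimes W\not\models\mathcal T$ iff $W$ matches a pattern that $J$ violates.*

*Proof.* A violation in $J\otimes W$ projects to one in $J$. It therefore sends $z$ to a pair whose first component is in $J^\downarrow$, and whose second is then in $W^\downarrow$. So its projection to $W$ matches the same pattern. Conversely, normalize the violation in $J$ and pair it with the match in $W$. ∎

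The algorithm keeps a list $\mathfrak W$ of pairs $(J^0,W)$. Here $J^0$ is a witness that never changes, and $W$ is a marked model with $J^0\otimes W\not\models\mathcal T$. The pair *holds* the patterns that $J^0$ violates and $W$ matches.

We always *trim* $W$, by deleting childless nodes other than the mark for as long as $J^0\otimes W\not\models\mathcal T$. By Lemma 5, every match in $W$ of a held pattern is then surjective. In particular, $W$ has at most $|\mathcal T|$ nodes.

A witness $J$ is *stable* if $J\Rightarrow W$ for every listed $W$ that matches a pattern violated by $J$. It is *known* if $\mathcal T(J)\Leftrightarrow W$ for some listed $W$. A stable witness that is not known changes the list as follows.

> **Update$(J)$.** If some pair has $J^0\otimes(W\times\mathcal T(J))\not\models\mathcal T$ and $W\not\Rightarrow\mathcal T(J)$, replace its $W$ by $W\times\mathcal T(J)$ and trim. Otherwise append $(J,\mathcal T(J))$ and trim.

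**Lemma 6** *Update is applied at most $|\mathcal T|^2R$ times.*

*Proof.* Suppose $W$ is replaced by $W'$. A match in $W'$ of a held pattern projects to a match in $W$, which is surjective. The projection $W'\to W$ is thus surjective. It is not an isomorphism, since $W\not\Rightarrow\mathcal T(J)$. So the rank grows. The set of held patterns can only shrink, and it stays nonempty.

Suppose next that $J$ is appended and violates a pattern held by an earlier pair $(J^0,W)$. Stability gives $\mathcal T(J)\Rightarrow W$. The product $W\times\mathcal T(J)$ matches the pattern. As no replacement was made, Lemma 5 gives $W\Rightarrow\mathcal T(J)$. Then $J$ is known, a contradiction. Hence the pairs hold disjoint sets of patterns, and there are at most $|\mathcal T|^2$ pairs. ∎

Between updates, the algorithm combines witnesses $J,G$ with $\mathcal T(J)\Leftrightarrow\mathcal T(G)$. Replace the lower part of $J$ by the lower part of $J\times G$. If the result is a model, $J\wedge G$ is undefined. Otherwise, delete childless nodes strictly below the mark for as long as a countermodel remains, and call the result $J\wedge G$.

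**Lemma 7** *Let $J,G$ be stable witnesses with active marks and $\mathcal T(J)\Leftrightarrow\mathcal T(G)$.*

1. *If they violate a common pattern, then $K=J\wedge G$ is defined.*
2. *If $K$ is defined, it is a stable witness, and $K\Rightarrow J$.*
3. *If $K$ is also known, then $\mathcal T(K)\Leftrightarrow\mathcal T(J)$ and the mark of $K$ is active. Moreover, $K^\downarrow$ has greater rank than $G^\downarrow$ unless $G\Rightarrow J$.*

*Proof.* If the marks are not roots, compose the given equivalence with the guards. This gives homomorphisms in both directions between $J^\uparrow$ and $G^\uparrow$ that preserve the root and the parent of the mark.

(1) Pair the two violations on $B_0$, and use the normalized violation in $J$ elsewhere.

(2) The projections on the lower part extend to $K\Rightarrow J$ and $K\Rightarrow G$. The first of these, followed by the guard of $J$, is a guard of $K$. So every violation in $K$ sends $z$ into the lower part, where labels are intersections. It thus projects to a violation in $J$ or $G$ and matches the same pattern. By the deletions, it covers $K^\downarrow$. If a listed $W$ matches that pattern, then $J\Rightarrow W$ or $G\Rightarrow W$, and so $K\Rightarrow W$.

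(3) Let $\mathcal T(K)\Leftrightarrow W$ with $W$ listed. Then $W$ matches the patterns that $K$ violates. As in (2), we get $\mathcal T(J)\Rightarrow W\Rightarrow\mathcal T(K)\Rightarrow\mathcal T(J)$. The mark of $K$ is active, since $\mathcal T(K)\Rightarrow K$ would give $\mathcal T(J)\Rightarrow J$.

If the projection $K^\downarrow\to G^\downarrow$ were not surjective, its image together with $G^\uparrow$ would be a model. This would give $\mathcal T(G)\Rightarrow\mathcal T(K)\Rightarrow G$, although the mark of $G$ is active. Finally, if the projection is an isomorphism, then its inverse and the map $G^\uparrow\to J^\uparrow$ give $G\Rightarrow J$. ∎

```
Algorithm 1  Learning straight TBoxes
1  𝔚 := empty list;  𝔊 := ∅
2  while H := union of all H_G, G ∈ 𝔊, receives a counterexample do
3     J := a minimal countermodel satisfying H, marked by Lemma 4
4     while some listed W has J ⊗ W ⊭ T and J ⇏ W do
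5        J := min(J ⊗ W), rooted and marked afresh by Lemma 4
6     while J is known, and for some G ∈ 𝔊 with T(G) ⇔ T(J)
            the tree K := J ∧ G is defined and
            (K is not known or rank(K↓) > rank(J↓)) do
7        J := K
8     if J is known then add J to 𝔊
9     else Update(J);  𝔊 := ∅
10 return H
```

**Theorem 8** *Straight $\mathcal{ELI}_{\rm lhs}$ TBoxes are polynomial time learnable. All hypotheses are straight, and so are all entailment queries if the counterexamples are.*

*Proof.* We always have $\mathcal T\models\mathcal H$. In Line 5, the new tree satisfies $\mathcal H$, because $J$ and $W$ do. Its violations project to violations in $J$, so it maps onto $J$. An isomorphism would give $J\Rightarrow W$, since only the mark lies over the mark. Hence the rank grows, and the loop ends within $R$ steps. By Lemma 5, it ends with a stable witness $J_0\models\mathcal H$ whose mark is active.

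The loop in Lines 6–7 also ends within $R$ steps. By Lemma 7, $J$ remains a stable witness with $J\Rightarrow J_0$. While $J$ is known, its mark is active and $\mathcal T(J)\Leftrightarrow\mathcal T(J_0)$. Since $\mathfrak G$ is emptied whenever $\mathfrak W$ changes, its members are stable, known, and have active marks.

Consider the moment when $J$ is added to $\mathfrak G$. Let $G\in\mathfrak G$ satisfy $\mathcal T(G)\Leftrightarrow\mathcal T(J)$ and violate a common pattern with $J$. If $G\Rightarrow J$, then $J_0\models\mathcal H_G$ gives $\mathcal T(J_0)\Rightarrow\mathcal T(G)\Rightarrow J_0$, which is impossible. Lemma 7 and the exit condition of Line 6 therefore yield
$$\operatorname{rank}(G^\downarrow)<\operatorname{rank}((J\wedge G)^\downarrow)\le\operatorname{rank}(J^\downarrow).$$
So for each listed $W$ and each pattern, at most $R$ witnesses are added between two updates. Together with Lemma 6, this bounds the number of iterations polynomially.

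Both parts of every stored witness have at most $|\mathcal T|$ nodes, so each iteration takes polynomial time. Apart from the processing of the counterexample in Line 3, all trees that occur are straight. Line 3 only queries subtrees of the counterexample, with added labels. ∎

## Learning TBoxes of Turn Depth One with Polynomially Many Queries

Now let $\mathcal T$ have turn depth at most one. Its left-hand sides need not be straight from any node, as $\exists r.\exists r^-.X\sqcap\exists s.\exists s^-.Y$ shows. In this section, queries and hypotheses range over all of $\mathcal{ELI}_{\rm lhs}$.

For a homomorphism $\pi:D\to I$, let $D^\pi$ be $D$ with those labels of $\mathcal T(D)$ that $\pi$ preserves. This is a span of $\mathcal T(D)$ and $I$. Thus every violation in $D^\pi$ projects to a violation in $I$, and $D^\pi$ satisfies every $\mathcal{ELI}_{\rm lhs}$ consequence of $\mathcal T$ that $I$ satisfies. Also, a violation in $D$ that projects to a violation in $I$ remains one in $D^\pi$.

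A *section* of $\pi$ is a map $s:I\to D$ that preserves role assertions and satisfies $\pi s=\mathrm{id}$. It need not preserve labels. A span $(P,\pi,\pi')$ of $I$ and $J$ is *tight* if there are active nodes $u$ of $I$ and $v$ of $J$ such that:

* **(T1)** some violation in $P$ projects to violations in both $I$ and $J$;
* **(T2)** $\pi's(u)=v$ for every section $s$ of $\pi$, and $\pi s'(v)=u$ for every section $s'$ of $\pi'$.

**Lemma 9** *Let $P$ be a tight span of minimal countermodels $I,J$, where $J\models\mathcal H_I$, and let $K=\min(P)$. Then $K$ or $\min(P^\pi)$ has greater rank than $I$, or else $\min(P^{\pi'})$ or $\min(K^{\pi'})$ is defined and has greater rank than $J$.*

*Proof.* Suppose not. By (T1), $\min(P^\pi)$ is defined. It maps onto $I$ and is therefore isomorphic to $I$. The inverse is a section and a homomorphism $I\to\mathcal T(P)$. By (T2), we obtain a homomorphism $\varphi:\mathcal T(I)\to\mathcal T(J)$ with $\varphi(u)=v$. Symmetrically, we obtain $\psi:\mathcal T(J)\to\mathcal T(I)$ with $\psi(v)=u$.

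If $\pi$ maps $K$ onto $I$, it is an isomorphism, and we get a homomorphism $I\to J$ that sends $u$ to $v$. As $J\models\mathcal H_I$, this is a homomorphism $\mathcal T(I)\to J$. Precomposing it with $\psi$ contradicts the activity of $v$.

Otherwise the subtree on $\pi(K)$ is a model, so $\pi$ is a homomorphism $\mathcal T(K)\to I$. The violations in $K$ then project to violations in $J$. Hence $\min(K^{\pi'})$ is defined and isomorphic to $J$. This gives $\mathcal T(J)\to\mathcal T(K)\to I$, sending $v$ to $u$. Precomposing with $\varphi$ contradicts the activity of $u$. ∎

For $k\in\{0,1\}$, let $U_k(I,x,J,y)$ be the following span. Its nodes are the pairs of walks, from $x$ in $I$ and from $y$ in $J$, that have the same word with at most $k$ turns. Edges extend walks by one step, and the projections take endpoints. A walk with at most one turn is determined by its turning point and its endpoint. So if $I$ and $J$ have at most $N$ nodes, this span has at most $N^4$.

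The *standard spans* of $I$ and $J$ are all the $U_k(I,x,J,y)$ together with the following. Choose edges $u'u$ of $I$ and $v'v$ of $J$ with the same role. Deleting them leaves components $I_u,I_{u'}$ and $J_v,J_{v'}$. Join the roots of $U_1(I_{u'},u',J_{v'},v')$ and $U_0(I_u,u,J_v,v)$ by an edge with that role. There are $O(N^2)$ standard spans, each with at most $2N^4$ nodes.

**Lemma 10** *The minimal countermodels of $\mathcal T$ can be divided into at most $3|\mathcal T|$ types so that any two of the same type have a tight standard span.*

*Proof.* For each minimal countermodel $I$, fix a violation $g$ of some $B\sqsubseteq A$, and let $a=g(z)$. For $c\ne a$, let $I[c]$ consist of $c$ and the component of $I-c$ that contains $a$. Let $I[a]=\{a\}$. Call $c$ *clear* if $I[c]$ is straight from $c$. Nodes between $a$ and a clear node are clear.

For clear $c$, let $w(c)$ be the word of the path from $a$ to $c$. It has no turn. As $g$ is surjective, $w(c)$ is the reduction of the word of a path from $z$ in $B$. So there are at most $|B|$ possible words. By Lemma 1, applied in $I[c]$, the only walk from $a$ with word $w(c)$ is the path to $c$.

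We distinguish three cases.

1. Some clear node is inactive. Let $u'$ be one nearest to $a$, and let $u$ be its neighbour towards $a$. Then $u$ is active. Put $w=w(u')$.
2. All clear nodes are active, and $I$ is straight from some node $u$. Then $u$ is clear. Put $w=w(u)$.
3. All clear nodes are active, and $I$ is straight from no node. Then the clear nodes form a path starting at $a$. Indeed, otherwise two clear nodes $c_1\ne c_2$ have the same neighbour towards $a$. Every path from $c_1$ then lies in $I[c_1]$ or is a suffix of a path from $c_2$ in $I[c_2]$, so $I$ is straight from $c_1$. Let $u$ be the last clear node, and put $w=w(u)$.

The type of $I$ consists of the CI, the case, and $w$. Let $J$ have the same type, with corresponding data $g',b,v,v'$.

*Case 1.* Use the standard span for the edges $u'u$ and $v'v$. The nodes $a$ and $b$ have the same address in $I[u']$ and $J[v']$. By Lemma 1, the largest subtree $B_0\ni z$ that $g$ maps into $I_u$ is also the largest that $g'$ maps into $J_v$. On $B_0$ the addresses agree, so $(g,g')$ maps $B_0$ into the $U_0$ part.

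Each edge leaving $B_0$ is sent to $uu'$ and $vv'$. Take $f$ for $I$ and $f'$ for $J$ from Lemma 2. Downward paths in a subtree hanging off $B_0$ have at most one turn, so $(fg,f'g')$ lifts that subtree into the $U_1$ part. This proves (T1). The root of the $U_0$ part is the only node over $u$ and the only node over $v$, which gives (T2).

*Case 2.* Use $U_0(I,u,J,v)$. By Lemma 1, $g$ and $g'$ give equal addresses to every node of $B$. This proves (T1), and (T2) holds as in Case 1.

*Case 3.* Use $P=U_1(I,a,J,b)$. Since $B$ has turn depth at most one, $(g,g')$ lifts to $P$, which proves (T1).

For (T2), let $s$ be a section of $\pi$. Its image is a subtree of $P$. Let $s(c)$ be the node of this subtree nearest to the root of $P$. For every $x$, the walk in $I$ belonging to $s(x)$ is that of $s(c)$ followed by the path from $c$ to $x$.

If the walk of $s(c)$ had a turn, $I$ would be straight from $c$. So it is the path from $a$ to $c$. If $c\ne a$, stepping back towards $a$ uses the one permitted turn, so $I[c]$ is straight from $c$. In either case $c$ is clear, and it lies between $a$ and $u$.

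Consequently $s(u)$ has word $w$. The only walk from $b$ with this word ends at $v$, so $\pi's(u)=v$. Sections of $\pi'$ are treated symmetrically. ∎

**Theorem 11** *$\mathcal{ELI}_{\rm lhs}$ TBoxes of turn depth at most one are polynomial query learnable, with queries and hypotheses in $\mathcal{ELI}_{\rm lhs}$.*

*Proof.* The learner tries $N=1,2,\dots$. It keeps the set $\mathfrak V$ of $\Sigma$-TBoxes of size at most $N$ and turn depth at most one that agree with all answers to entailment queries. It increases $N$ when $\mathfrak V$ is empty. Throughout, $\log|\mathfrak V|$ is polynomial in $N+|\Sigma|$. Let $\varepsilon=1/(p+2)$, where the polynomial $p=p(N)$ is specified below.

Suppose that, for some tree $D$ with at most $2N^4$ nodes, no value of $\mathcal T'(D)$ is shared by more than a $1-\varepsilon$ fraction of the $\mathcal T'\in\mathfrak V$. Then the learner computes $\mathcal T(D)$, which removes at least an $\varepsilon$ fraction of $\mathfrak V$.

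Otherwise, let $\widetilde{\mathcal T}(D)$ denote the majority value. Any $p$ of these values are realized by a single member of $\mathfrak V$.

Without asking queries, the learner now builds a hypothesis, using $\widetilde{\mathcal T}$ in place of $\mathcal T$. Start with $\mathcal H^0=\emptyset$. Among the minimal countermodels with at most $N$ nodes that satisfy $\mathcal H^{i-1}$, choose $J_i$ of greatest rank. Put $\mathcal H^i=\mathcal H^{i-1}\cup\mathcal H_{J_i}$. Stop when there is no such tree. Here minimality is tested by deleting single leaves.

We claim that at most $3N$ trees are chosen. Suppose $J_1,\dots,J_{3N+1}$ exist. For every pair of them and every standard span, compute those of the four trees in Lemma 9 that are defined, again using $\widetilde{\mathcal T}$. These computations, and the verification that the $J_i$ are minimal countermodels, use only polynomially many values of $\widetilde{\mathcal T}$. Let $p$ bound their number, and choose $\mathcal T'\in\mathfrak V$ that realizes them all.

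By Lemma 10 for $\mathcal T'$, some $I=J_i$ and $J=J_j$ with $i<j$ have a tight standard span $P$. Both $\min(P)$ and $\min(P^\pi)$ satisfy $\mathcal H^{i-1}$. The other two trees in Lemma 9 satisfy $\mathcal H^{j-1}$. Each has at most $N$ nodes and is also a minimal countermodel according to $\widetilde{\mathcal T}$. So Lemma 9 contradicts the choice of $J_i$ or of $J_j$. This proves the claim.

The final hypothesis $\mathcal H$ thus has polynomial size. The learner computes every $\mathcal T(J_i)$. If one differs from $\widetilde{\mathcal T}(J_i)$, at most an $\varepsilon$ fraction of $\mathfrak V$ survives. Otherwise $\mathcal T\models\mathcal H$, and the learner proposes $\mathcal H$.

A counterexample yields a true minimal countermodel $J\models\mathcal H$. If $J$ has more than $N$ nodes, $\mathfrak V$ becomes empty. Otherwise, since the construction stopped, one of the values that certify $J$ differs from $\widetilde{\mathcal T}$. Again at most an $\varepsilon$ fraction survives.

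Each $N$ therefore takes polynomially many rounds. For $N=|\mathcal T|$ the set $\mathfrak V$ never becomes empty, so the learner succeeds by then. ∎

## Learning DL-Lite$^\exists_{\mathcal R,\rm horn}$ TBoxes in Polynomial Time

A *basic concept* is a concept name or has the form $\exists\rho.\top$. A DL-Lite$^\exists_{\mathcal R,\rm horn}$ TBox consists of role inclusions $\rho\sqsubseteq\sigma$ and CIs $\gamma\sqsubseteq C$. Here $\gamma$ is a set of basic concepts, read conjunctively, and $C$ is an $\mathcal{ELI}$ concept. Queries and counterexamples have the same form. If empty $\gamma$ is disallowed, no nontrivial CI with empty $\gamma$ is entailed, and the learner answers such queries itself.

The learner first determines all entailed role inclusions. For the analysis, split right-hand sides at top-level conjunctions and add all tautologies $\exists\rho.\top\sqsubseteq\exists\rho.\top$. Call the resulting CIs of the form $\delta\sqsubseteq\exists\rho.D$ *generators*. There are $O(|\mathcal T|)$ of them.

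Let $\operatorname{cl}(\gamma)$ be the set of basic concepts entailed by $\gamma$. This operator is defined by a propositional Horn theory of polynomial size. Its clauses are the CIs with a concept name on the right, the clauses $\delta\to\exists\rho.\top$ for the generators, and $\exists\rho.\top\to\exists\sigma.\top$ for the entailed $\rho\sqsubseteq\sigma$.

For closed $\gamma$, the canonical model $\mathcal U_\gamma$ starts from a root of type $\gamma$. At each element of type $\tau$, attach a copy of the right-hand side of each generator with $\delta\subseteq\tau$. The type of a new element is the closure of the basic concepts that it satisfies in that copy. Each edge has a generating role and belongs to all its entailed superroles.

Every element satisfies exactly the basic concepts in its type, and $\mathcal T\models\gamma\sqsubseteq C$ iff $C$ holds at the root. The part generated from an element of type $\tau$ is a copy of $\mathcal U_\tau$.

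A *piece* is a rooted tree with at least one edge, whose nodes are labelled by sets of basic concepts and whose root has a closed label $\gamma$. It stands for the CI $\gamma\sqsubseteq C$, where $C$ is the concept of the whole tree. It is *valid* if $\mathcal T$ entails this CI. We rewrite valid pieces with the following rules, adapted from Konev et al. A rule is applied only if its results are valid.

* **(a)** Add a label to a node other than the root.
* **(b)** Replace the role of an edge by a strictly smaller role.
* **(c)** Identify two neighbours of a node that are joined to it by equivalent roles. The left-hand side $\gamma$ is kept.
* **(d)** If (a)–(c) do not apply, choose a node $x$ with a child $y$. Let the *branch* consist of $x$, $y$ and the descendants of $y$. If the branch is not the whole piece, replace the piece by two: the branch, and the piece without $y$ and its descendants.

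Given the role inclusions, the results imply the original piece. Rule (c) decreases the total number of edges, and rule (d) partitions the edges. So exhaustive rewriting takes polynomial time. Call the resulting pieces *irreducible*. The root of an irreducible piece has exactly one child.

**Lemma 12** *Let $h$ be a root-preserving homomorphism from an irreducible piece into $\mathcal U_\gamma$, where $\gamma$ is its root label. Then $h$ is injective, labels equal types, and roles are equivalent to generating roles. The image lies in a single generator copy attached at the root.*

*Proof.* The claims about labels and roles follow from (a) and (b). Two neighbours of a node with the same image could then be identified by (c). So $h$ is locally injective, hence injective, and it maps children to children. If the image left the first generator copy along an edge from $x$ to $y$, that branch would map into the canonical model of the label of $x$. Then (d) would apply. ∎

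We say that the piece *uses* the generator in Lemma 12, for any such $h$. Irreducible pieces have $O(|\mathcal T|)$ nodes.

Let $M,M'$ be irreducible pieces whose top edges have equivalent roles. Their *join* is obtained by identifying the two top edges and labelling the root with the intersection of the root labels. If the join is valid, we apply (c) exhaustively. The join implies both pieces. It is valid whenever they use a common generator.

**Lemma 13** *A valid join is irreducible. Apart from the root label, it contains each of $M,M'$ as a subtree, with the same labels and equivalent roles. Every generator that it uses is used by both.*

*Proof.* Let $\gamma,\gamma'$ be the root labels. The model $\mathcal U_{\gamma\cap\gamma'}$ is part of both $\mathcal U_\gamma$ and $\mathcal U_{\gamma'}$, apart from the type of the root. So each homomorphism from the join into it induces homomorphisms of $M$ and $M'$ to which Lemma 12 applies. This gives the last two claims.

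Every node and edge of the join comes from $M$ or $M'$. Hence (a) and (b) do not apply, and the root has one child. A valid branch starting below the root would contain a valid branch of $M$ or $M'$ with the same root label. So (d) does not apply either. ∎

**Theorem 14** *DL-Lite$^\exists_{\mathcal R,\rm horn}$ TBoxes are polynomial time learnable. The same holds for DL-Lite$^\exists_{\mathcal R}$, where each left-hand side is a single basic concept.*

*Proof.* Propositional Horn theories are polynomial time learnable from entailment and equivalence queries (Frazier and Pitt 1993). Run such a learner for $\operatorname{cl}$. When it proposes a theory $\Phi$, check each clause by an entailment query, and return a false clause if there is one. Otherwise propose the TBox consisting of the role inclusions, $\Phi$, and a list of irreducible pieces, which is initially empty.

Let $\gamma\sqsubseteq C$ be the counterexample. If $\Phi$ does not derive $\operatorname{cl}(\gamma)$ from $\gamma$, return a missing clause to the propositional learner. Otherwise $C$ has an edge. Label its root with $\operatorname{cl}(\gamma)$ and rewrite it into irreducible pieces.

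We process *all* these pieces, without testing which of them the hypothesis entails. If a piece has a valid join with a list entry, replace that entry by the join. Otherwise append the piece. Then propose the TBox again.

If no entry changes, up to equivalence of roles, and nothing is appended, then the old list implies all the pieces. The old hypothesis then implies the counterexample, which is impossible. So the list changes.

By Lemma 13, each change to an entry shrinks its root label or adds nodes, and neither is ever undone. An entry thus changes $O(|\mathcal T|)$ times. An appended piece uses no generator that another entry uses, and the set of generators used by an entry can only shrink. So there are $O(|\mathcal T|)$ entries, and the total time is polynomial.

For a DL-Lite$^\exists_{\mathcal R}$ target, the canonical model shows that $\gamma\sqsubseteq C$ is entailed iff each top-level conjunct of $C$ follows from a single member of $\gamma$. All entailment queries, and all entailed CIs in hypotheses, can therefore be rewritten into that logic using polynomially many further queries. The rewritten hypothesis is entailed by $\mathcal T$ and implies the original one, so its counterexamples serve for the original as well. ∎

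## Limits of Polynomial Query Learnability

We now show that turn depth two is too much. We construct a random small TBox $\mathcal T_\theta$ and a fixed large TBox $\mathcal T_\cap$. On any given tree of moderate size they almost surely agree. Yet every small hypothesis differs from $\mathcal T_\cap$ on a small tree.

Let $n$ be large, $d=n^2$ and $t=2n^3$. Let $\mathbb F$ be the field of prime order $q$, where $dt^4\le q\le2dt^4$. *Points* are elements of $\mathbb F^d$. For $\alpha\in\mathbb F$ and $1\le\ell\le d$, define the *coordinate* $h_{\alpha,\ell}$ of *level* $\ell$ by
$$h_{\alpha,1}(x)=x_1,\qquad h_{\alpha,\ell+1}(x)=\alpha\,h_{\alpha,\ell}(x)+x_{\ell+1}.$$
Distinct prefixes of length $\ell$ agree on $h_{\alpha,\ell}$ for fewer than $d$ values of $\alpha$.

An *equation* is a formal expression $h=y$, with $h$ a coordinate and $y\in\mathbb F$. Coordinates and equations of level $d$ are called *top*. A top equation has *weight* $1/q$, and any other equation has weight $1/(dq)$. A *cell* is a nonempty set of at most seven equations. Partition $\mathbb F$ into $2n+1$ *blocks*, each of size at least $q/(3n)$.

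The signature consists of a concept name $A$, a concept name $F_c$ for each cell $c$, and a role name $r_e$ for each top equation $e$. We write $F_e$ for $F_{\{e\}}$. Intuitively, an element stands for a set of points, and $F_c$ says that none of them satisfies $c$. With $e,e'$ ranging over top equations, put
$$\langle e\rangle C=\exists r_e.\exists r_e^-.C,\qquad O_{h=y}=\mathop{\sqcap}_{y'\ne y}F_{h=y'},$$
$$L_e=O_e\sqcap\mathop{\sqcap}_{e'\ne e}\exists r_{e'}.\top,\qquad Z_e=O_e\sqcap\mathop{\sqcap}_{e'\ne e}\langle e'\rangle L_{e'},\qquad S=\mathop{\sqcap}_e\langle e\rangle Z_e .$$
The concept $S$ has turn depth two. Call two elements *$e$-linked* if they have a common $r_e$-successor.

The TBox $\mathcal T_0$ contains the following CIs:

1. $\top\sqsubseteq F_c$, if no point satisfies $c$;
2. $F_c\sqsubseteq F_{c'}$, if $c\subseteq c'$;
3. $\mathop{\sqcap}_{y\in\mathbb F}F_{c\cup\{h=y\}}\sqsubseteq F_c$, for each coordinate $h$ and each cell with $|c|\le6$;
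4. $O_e\sqcap\langle e\rangle F_c\sqsubseteq F_c$, for each top equation $e$ and each cell $c$;
5. $\mathop{\sqcap}_{y\in Y}F_{h=y}\sqcap\mathop{\sqcap}_{y\in\mathbb F}\langle h=y\rangle A\sqsubseteq A$, for each top coordinate $h$ and each block $Y$.

For a point $x$, let $P_x$ be the conjunction of the $F_e$ over all equations $e$ that are false at $x$. Let $\theta=(E_1,\dots,E_q)$ be random sets of equations, where each equation is put into each set independently, with probability equal to its weight. Define
$$\mathcal T_\cap=\mathcal T_0\cup\{S\sqcap P_x\sqsubseteq A\mid x\in\mathbb F^d\},\qquad \mathcal T_\theta=\mathcal T_0\cup\Big\{S\sqcap\mathop{\sqcap}_{e\in E_j}F_e\sqsubseteq A\ \Big|\ j\le q\Big\}.$$
Every $\mathcal T_\theta$ has turn depth two and size polynomial in $n$.

Fix an element $u$ of a model of $\mathcal T_0$. A cell $c$ is *live* at $u$ if $u$ is not in $F_c$. By CIs 1–3, live cells are satisfiable and their nonempty subsets are live. Moreover, a live cell with at most six equations extends to a live cell that assigns a value to any given coordinate. Call $u$ *light* if its live equations have total weight at most $n$.

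A coordinate $h$ of level $\ell$ is a *key* at $u$ if the following holds. For each live value $y$ of $h$, there is one prefix in $\mathbb F^\ell$ that satisfies every live cell $\{h=y,e\}$ with $e$ of level at most $\ell$.

**Lemma 15** *A light element has a top key with at most $2n$ live values.*

*Proof.* Call a coordinate *thin* if it has at most $t$ live values, or at most $2n$ if it is top. By lightness, more than half of the coordinates on each level are thin. We find a thin key on every level by induction. On level 1, every coordinate is a key.

Let $k$ be a thin key of level $\ell$, and let $X$ be the set of at most $t$ prefixes that belong to its live values. Choose a thin $h_{\beta,\ell+1}$. Let $X'$ consist of the one-symbol extensions of members of $X$ on which $h_{\beta,\ell+1}$ takes a live value. Then $|X'|\le t^2$.

Fewer than $dt^4/2\le q/2$ coordinates of level $\ell+1$ fail to be injective on $X'$. So some thin $h_{\alpha,\ell+1}$ is injective on $X'$. We show that it is a key.

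Let $\{h_{\alpha,\ell+1}=y,\ e\}$ be live, with $e$ of level at most $\ell+1$. Extend it to a live cell $c$ that also assigns values to $k$, $h_{\alpha,\ell}$, $h_{\beta,\ell}$ and $h_{\beta,\ell+1}$. If $e$ concerns $h_{\gamma,\ell+1}$, include $h_{\gamma,\ell}$ as well. This needs at most seven equations.

Let $p$ be a point that satisfies $c$, and let $x\in X$ belong to the value of $k$ in $c$. Then $x$ satisfies all equations of $c$ of level at most $\ell$. By the recurrence for the coordinates, $x'=(x,p_{\ell+1})$ satisfies all of $c$. In particular $x'\in X'$. By injectivity, $x'$ depends only on $y$, and not on $e$. ∎

Call an element *complete* if it has an $r_e$-successor for every top $e$. Call it *full* if it is complete and lies in every $O_e$.

**Lemma 16** *Let $u$ be complete. Suppose that, for every top $e$, either $u$ is in $O_e$ or $u$ is $e$-linked to a full element. Then $u$ is in $S$.*

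*Proof.* A complete element is $e$-linked to itself for every $e$. So a full element lies in all $L_e$, and hence in all $Z_e$. Likewise, $u$ lies in $L_e$ whenever it lies in $O_e$. Thus $u$ is in every $\langle e\rangle L_e$. It follows that $u$ lies in $Z_e$ whenever it lies in $O_e$. So $u$ is in every $\langle e\rangle Z_e$. ∎

**Lemma 17** *For every tree $D$ with $m$ nodes, $\Pr_\theta[\mathcal T_\theta(D)\ne\mathcal T_\cap(D)]\le(1+qm)\exp(-n)$.*

*Proof.* We first show that, in a model of $\mathcal T_\cap$, every light element $u$ of $S$ lies in $A$. Take $h$ from Lemma 15. For each equation $e=(h=y)$, let $u_e$ be an element of $Z_e$ that is $e$-linked to $u$. It is complete. By CI 4, every cell live at $u_e$ is live at $u$.

Since $u_e$ is in $O_e$, every equation live at $u_e$ forms a live cell together with $e$. As $h$ is a key at $u$, all these equations hold at a single point $x$. If there are none, take any $x$. In both cases $u_e$ is in $P_x$.

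Now let $e'$ be a top equation with $u_e$ not in $O_{e'}$. Then $e'\ne e$, and $e'$ is false at $x$. So $u_e$ is in $F_{e'}$ and is $e'$-linked to an element $u'$ of $L_{e'}$. By CI 4, $u'$ is in $F_{e'}$ as well as in $O_{e'}$. One coordinate thus has no live value at $u'$, so no equation is live there. Hence $u'$ is full.

By Lemma 16, $u_e$ lies in $S$, and therefore in $A$. Some block contains none of the at most $2n$ live values of $h$ at $u$. So CI 5 puts $u$ into $A$.

It follows that every element of $\mathcal T_\cap(D)$ in $S$ but not in $A$ has live equations of total weight greater than $n$. A given $E_j$ avoids them all with probability at most $\exp(-n)$. Hence $\mathcal T_\cap(D)\models\mathcal T_\theta$, except with probability at most $qm\exp(-n)$.

Conversely, for a fixed point $x$, the set $E_j$ contains no equation true at $x$ with probability
$$(1-1/q)^q\,\big(1-1/(dq)\big)^{(d-1)q}\ge1/16 .$$
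If every $x$ has such a $j$, then $\mathcal T_\theta\models\mathcal T_\cap$. This fails with probability at most $q^d(15/16)^q\le\exp(-n)$. When neither exception occurs, the two closures coincide. ∎

**Lemma 18** *For every $\mathcal{ELI}_{\rm lhs}$ TBox $\mathcal H$ with at most $2^{n/3}$ CIs, there is a CI of size polynomial in $n$ that exactly one of $\mathcal H$ and $\mathcal T_\cap$ entails.*

*Proof.* For a nonempty set $X$ of points, define a tree $I_X$ as follows.

* A node $a$ has label $F_c$ iff no point of $X$ satisfies $c$.
* For each top $e$, the node $a$ has an $r_e$-successor $m_e$.
* If some point of $X$ falsifies $e$, then $m_e$ has a second $r_e$-predecessor $b_e$. This node has all labels and a fresh $r_{e'}$-successor for every $e'\ne e$.
* All successor nodes have just the labels required by CI 1.

CIs 1–3 clearly hold. The node $a$ is in $O_e$ iff $b_e$ is absent. Therefore CI 4 holds, and $a$ is in $S$ by Lemma 16. The left-hand side of CI 5 holds at $a$ iff $h$ avoids $Y$ on $X$ and is not constant on $X$.

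Call $X$ *spread* if every top coordinate is constant on $X$ or takes a value in every block. Since $a$ is in $P_x$ only when $X=\{x\}$, we have two conclusions. If $X$ is spread and $|X|\ge2$, then $I_X\models\mathcal T_\cap$. And $\mathcal T_\cap(I_{\{x\}})$ is $I_{\{x\}}$ with the single label $A$ added at $a$.

Suppose that $\mathcal H(D)=\mathcal T_\cap(D)$ for all the trees $D=I_X$. Then, for each point $x$, some $C\sqsubseteq A\in\mathcal H$ holds on its left-hand side at $a$ in $I_{\{x\}}$. One such CI serves a set $X$ of at least $q^d2^{-n/3}$ points.

While $X$ is not spread, choose a nonconstant top coordinate that misses a block, and restrict $X$ to its most frequent value. Each step divides $|X|$ by at most $q(1-1/(3n))$. There are at most $d$ steps, because $d$ top coordinates determine a point. The final set is spread and has size at least
$$2^{-n/3}\big(1-1/(3n)\big)^{-d}\ge2^{-n/3}\exp(n/3)>1 .$$

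We show that $C$ holds at $a$ in $I_X$. For $x\in X$, take homomorphisms $g_x:C\to I_{\{x\}}$ that send $z$ to $a$. Let $C_0\ni z$ be the largest subtree on which they all agree and take values among $a$ and the $m_e$. Their common restriction is a homomorphism $C_0\to I_X$.

An edge leaving $C_0$ starts at a node sent to some $m_e$, and some $g_x$ sends its other end to $b_e$. So $b_e$ exists in $I_X$. The whole of $I_{\{x\}}$ maps to the star around this node: send all predecessor nodes to $b_e$, and each $r_{e'}$-successor to the $r_{e'}$-successor of $b_e$. Composing with $g_x$ extends the homomorphism beyond that edge.

Thus $\mathcal H$ adds $A$ at $a$ in $I_X$, while $\mathcal T_\cap$ does not. This is a contradiction. So the two closures differ on some $I_X$, and rooting $I_X$ at a node where they differ gives the required CI. ∎

**Theorem 19** *$\mathcal{ELI}_{\rm lhs}$ TBoxes of turn depth two are not polynomial query learnable with queries and hypotheses in $\mathcal{ELI}_{\rm lhs}$. For all large $n$, every learner needs queries of total size greater than $2^{n/3}$ for some target of size polynomial in $n$, even though all counterexamples have size polynomial in $n$.*

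*Proof.* Run the learner, answering entailment queries according to $\mathcal T_\cap$ and equivalence queries by Lemma 18. Stop when it halts or when the total size of its queries is about to exceed $2^{n/3}$. This run does not depend on $\theta$.

If the learner outputs a TBox equivalent to some $\mathcal T_{\theta'}$, apply Lemma 18 to $\mathcal T_{\theta'}$. This gives one further CI on which the output differs from $\mathcal T_\cap$.

The entailment queries, the counterexamples and this last CI have $2^{n/3}n^{O(1)}$ nodes in total. By Lemma 17, $\mathcal T_\theta$ agrees with $\mathcal T_\cap$ on all of them, except with probability at most $2^{n/3}n^{O(1)}\exp(-n)<1$. For such a $\theta$, all answers in the run are correct for the target $\mathcal T_\theta$. On this target the learner either exceeds the bound or outputs a TBox that is not equivalent to it. ∎

Theorems 11 and 19 together give the classification.

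**Corollary 20** *With queries and hypotheses in $\mathcal{ELI}_{\rm lhs}$, the TBoxes of turn depth at most $k$ are polynomial query learnable if and only if $k\le1$.*

## Future Work

Our polynomial time algorithm covers straight TBoxes, but not all TBoxes of turn depth one. Whether the computation in Theorem 11 can be made polynomial remains open, as does the question whether its queries can be kept at turn depth one. For $\mathcal{ELI}_{\rm lhs}$ we have also not treated role inclusions. These call for a finer notion of turn, because a symmetric role allows a walk to return without using an inverse. Finally, Theorem 19 concerns $\mathcal{ELI}_{\rm lhs}$ hypotheses over the target signature. It does not rule out learners that use disjunction or auxiliary names.
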